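# Nearest uncensored neighbor density estimators which are censoring-free in finite samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kaplan–Meier nearest uncensored neighbor estimator of a density is known to have a censoring-free asymptotic variance. We ask whether this property has an exact counterpart. For the uniform kernel it does, once the Kaplan–Meier weights are slightly modified and averaged harmonically over the window. The lifetimes are i.i.d. with a density, and the censoring times are arbitrary but independent of them. Errors are relative, are measured against a local average of the density, and are counted when the required neighbors exist. We prove that (i) with randomized weights and a one-sided window the error coincides with a variable having exactly the uncensored law; (ii) with the usual two-sided window the maximal error over the whole half-line is largest when there is no censoring, in stochastic order for randomized weights and in increasing convex order for nonrandom ones; (iii) under growth conditions on the number of neighbors and a law of large numbers for the number of uncensored observations, the maximal error has the classical double exponential limit.

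*AMS subject classifications.* Primary 62G07; secondary 62N02, 62G30, 60E15.
*Key words and phrases.* Censored data, convex order, maximal deviation, nearest neighbor estimator, uniform spacings.

## 1. INTRODUCTION

Let $X=(X_1,\dots,X_n)$ be i.i.d. lifetimes with density $f$ and distribution function $F$ on $[0,\infty)$. Let $Y=(Y_1,\dots,Y_n)$ be censoring times in $[0,\infty]$, independent of $X$. Unless stated otherwise, nothing more is assumed about the law of $Y$. The data are $Z_i=\min(X_i,Y_i)$ and $\delta_i=[X_i\le Y_i]$.

Write $T_1<\dots<T_{n_1}$ for the uncensored observations, $T_0=0$, and $N(t)$ for the number of uncensored observations not exceeding $t$. Fix $2\le k\le n$. When $n_1\ge k$, let $R=R(x)$ be the distance from $x$ to its $k$th nearest uncensored neighbor. Order the $Z_i$, breaking ties arbitrarily, and put

$$\mathcal M(t)=\{n-i+1:\ Z_{(i)}<t,\ \delta_{(i)}=0\}.$$

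This is the set of the numbers at risk at the censorings before $t$. The Kaplan–Meier (K-M) estimator of $F$ has the jump $1/(nW_0(T_j))$ at $T_j$, where $W_0(t)=\prod_{m\in\mathcal M(t)}(m-1)/m$.

Mielniczuk (1985, 1986) smoothed these jumps with the bandwidth $R$. For the uniform kernel, and apart from any mass put on a censored largest observation, his estimator is

$$f_n(x)=\frac1{2R}\sum_{j\ge1:\,|T_j-x|\le R}\frac1{nW_0(T_j)}.\tag{1.1}$$

For i.i.d. censoring with distribution function $G$, local smoothness, $f(x)(1-G(x))>0$, $k\to\infty$ and $k=o(n^{2/3})$, he proved that $k^{1/2}(f_n(x)/f(x)-1)$ is asymptotically $N(0,1)$. The limit does not involve $G$. Is this only an effect of first order at a regular point, or can it be made exact for every sample size and every censoring?

The estimator (1.1) itself loses the property at irregular points (Remark 2), so we change it in two ways. First, let $B_1,\dots,B_n$ be independent of each other and of $(X,Y)$, with $P(B_m\le b)=b^m$ on $[0,1]$. Put

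$$\tilde W(t)=\prod_{m\in\mathcal M(t)}B_m,\qquad \hat W(t)=E[\tilde W(t)\mid X,Y]=\prod_{m\in\mathcal M(t)}\frac m{m+1}.\tag{1.2}$$

Second, we average the weight over the window before inverting it. For $W\in\{\tilde W,\hat W\}$ and an interval $J$ define

$$f^W(J)=\frac{k}{(n+1)\int_JW(t)\,dt},\qquad f^W_{\rm av}(J)=\frac{\int_JW(t)f(t)\,dt}{\int_JW(t)\,dt}.$$

The average $f^W_{\rm av}(J)$ lies between $\inf_Jf$ and $\sup_Jf$. The stochastic error, taken relative to the estimate, is

$$e^W(J)=\frac{f^W_{\rm av}(J)}{f^W(J)}-1=\frac{n+1}k\int_JW\,dF-1 .\tag{1.3}$$

The two-sided window is $I(x)=[x-R,x+R]\cap[0,T_{n_1}]$. We write $f^W(x)$ and $e^W(x)$ when $J=I(x)$, and we mark the two choices of $W$ by a tilde and a hat.

Without censoring, $f^W$ is the estimator of Loftsgaarden and Quesenberry (1965), up to the factor $n/(n+1)$ and the clipping of the window. With censoring, the change is small at regular points. Indeed, a telescoping product gives $1\le(n+1)\hat W(t)/(nW_0(t))\le1+1/r$ if $r\ge1$ units are at risk at $t$. At an interior point satisfying Mielniczuk's assumptions the window contains $O_P(k)$ censored observations, and so $\hat f(x)/f_n(x)=1+O_P(k/n)$.

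In Section 2 we show that the variables $\int_0^{T_j}\tilde W\,dF$ are exactly the first $n_1$ order statistics of a uniform sample of size $n$. Section 3 deduces finite sample comparisons with the uncensored case. Section 4 gives strong uniform consistency and the limit law of the maximal error, both up to the end of the data. Censoring does have a price: it lengthens the windows, and this affects the difference $f^W_{\rm av}-f$. That difference is treated in Corollaries 2 and 3.

Uniform results for kernel estimators with censored data were obtained by Blum and Susarla (1980), Földes, Rejtő and Winter (1981), Schäfer (1986) and Deheuvels and Einmahl (2000). A law of the logarithm for nearest neighbor bandwidths is the subject of [10]. The results known to us are asymptotic and stay away from the end of the data. Giné and Guillou (2001) allow intervals that grow up to an intermediate order statistic. The universal approximations of the K-M process by Csörgő (1996) also stop at such a statistic.

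Several of our ingredients are old. Dividing by an estimate of $1-G$ goes back to Blum and Susarla (1980), and $\hat W$ appears in Koul, Susarla and Van Ryzin (1981). Fay, Brittain and Proschan (2013) and Cui and Hannig (2019) use beta products for inference on the survival function. Their factors sit at the deaths, whereas those of $\tilde W$ sit at the censorings. For the hazard rate, an exact reduction is provided by the total time on test (Barlow and Proschan (1969), Aalen and Hoem (1978)). The randomized residuals of Li, Wu and Feng (2021) are also exactly uniform, but their ranks depend on $F$. The transform in Theorem 1 has known ranks and is linear in $F$, which makes it suitable for densities. We have not found it in the literature.

Throughout, $c$ denotes positive absolute constants, not always the same.

## 2. AN EXACT CLASSICAL ANALOGUE FOR THE WEIGHTED SPACINGS

By a *uniform $n$-vector* we mean a vector distributed as the order statistics of $n$ independent uniform variables on $(0,1)$.

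**Theorem 1.** *For each $s\ge0$ there is a function $U^s=(U^s_1,\dots,U^s_n)$ of $(X,Y,B)$ which, conditionally on $Y$, is a uniform $n$-vector, and such that almost surely*

$$\int_s^{T_{N(s)+i}}\tilde W\,dF=U^s_i,\qquad 1\le i\le n_1-N(s).\tag{2.1}$$

*For the same $i$,*

$$\int_s^{T_{N(s)+i}}\hat W\,dF=E[U^s_i\mid X,Y].\tag{2.2}$$

*Proof.* Formula (2.2) follows from (2.1) and (1.2). To prove (2.1), condition on $Y$ and apply $F$ to all the times and to $s$. Almost surely no $F(X_i)$ equals $F(s)$ or any $F(Y_j)$. New ties among censoring times do not affect the integrals. We may therefore assume that $F$ is uniform on $(0,1)$, that $s\in[0,1]$, and that the censoring times are constants $y=y_1\le\dots\le y_n$ in $[0,1]$.

We use induction on $n$, the case $n=0$ being empty. If $y=1$ there is no censoring, and $U^0$ is the ordered sample. Suppose that $y<1$, and first let $s=0$ or $s\ge y$.

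Condition on the set $A=\{i:X_i>y\}$ and on the values $X_i$, $i\notin A$. These values are all uncensored. Put $m=|A|$. After the map $t\mapsto(t-y)/(1-y)$ the lifetimes in $A$ are independent and uniform on $(0,1)$. Let $s'$ be the image of $\max(s,y)$. There are two cases.

(a) $1\notin A$. Then $m<n$. On $(y,1)$ the function $\tilde W$ is the weight function of the subsample $A$. The induction hypothesis, applied at $s'$, gives a uniform $m$-vector $\xi$.

(b) $1\in A$. Then unit 1 is censored at $y$ with $m$ units at risk. On $(y,1)$ the function $\tilde W$ is $B_m$ times the weight function of the subsample $A\setminus\{1\}$, which involves only $B_1,\dots,B_{m-1}$. The induction hypothesis gives a uniform $(m-1)$-vector $\xi'$ independent of $B_m$. Put

$$\xi=B_m\cdot(\xi'_1,\dots,\xi'_{m-1},1).$$

The maximum of $m$ uniform variables has the law of $B_m$, and given the maximum the others are uniform below it. Hence $\xi$ is a uniform $m$-vector.

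In both cases $\xi$ is conditionally a uniform $m$-vector. Moreover, the integral of $\tilde W$ from $\max(s,y)$ to the $i$th uncensored observation after that point equals $(1-y)\xi_i$. Define $U^s$ by ordering the points

$$\{X_i:i\notin A\}\cup\{y+(1-y)\xi_j:j\le m\}\qquad\text{if }s=0,$$

$$\{(1-y)\xi_j:j\le m\}\cup\{1-y+X_i:i\notin A\}\qquad\text{if }s\ge y .$$

In either formula a $\mathrm{Bin}(n,1-y)$ number of points is spread uniformly over an interval of length $1-y$, and the other points are spread independently and uniformly over its complement. Thus $U^s$ is a uniform $n$-vector. Since $\tilde W=1$ on $[0,y]$, (2.1) holds.

It remains to treat $0<s\le y$, including the case $y=1$. Let $U^s$ be the ordered values of $U^0_j-s$ modulo 1. This is a uniform $n$-vector. If $N(s)=n_1$, (2.1) is vacuous. Otherwise $U^0_{N(s)}\le s<U^0_{N(s)+1}$, where $U_0^0=0$, because $\tilde W=1$ on $[0,s]$ and $\tilde W>0$. Hence $U^s_i=U^0_{N(s)+i}-s$ for $i\le n_1-N(s)$, which is (2.1). ∎

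Put $U^s_0=0$ and $U^s_{n+1}=1$. Let $\Gamma_{n+1}$ be a gamma variable with shape $n+1$, independent of everything else, and put $\Gamma_j=\Gamma_{n+1}U^s_j$. Then the $\Gamma_j$ are partial sums of independent standard exponential variables, and

$$(n+1)U^s_j=E[\Gamma_j\mid X,Y,B].\tag{2.3}$$

**Remark 1.** Randomization cannot be avoided in (2.1). Let $W\ge0$ be any weight function with a finite limit at $0+$. Suppose that $W(t)$ is computed, without knowledge of $F$, from auxiliary variables and the observations before $t$. Censor $n-m$ units at time 0 and no others, where $1\le m<n$. Take $F$ uniform on $[0,\varepsilon]$.

As $\varepsilon\to0$, the variable $\int_0^{T_1}W\,dF$ tends in law to $W(0+)$ times an independent minimum of $m$ uniform variables. That minimum has $q$th moment $\prod_{j\le m}j/(j+q)$. If (2.1) holds for $W$, it follows that

$$E\,W(0+)^q=\prod_{j=m+1}^n\frac j{j+q},\qquad q=1,2,\dots$$

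So $W(0+)$ must have the law of $B_{m+1}\cdots B_n$.

## 3. FINITE SAMPLE PROPERTIES OF THE ESTIMATORS

Let $\beta$ denote a variable such that $\beta/(n+1)$ has the $\mathrm{Beta}(k,n+1-k)$ law. Then

$$E(\beta/k-1)^2=\frac{n+1-k}{k(n+2)}<\frac1k .\tag{3.1}$$

We begin with the one-sided window $J_x=[x,T_{N(x)+k}]$, which exists on $\Omega_x=\{n_1-N(x)\ge k\}$.

**Corollary 1.** *For every $x\ge0$ there is a version of $\beta$ such that $\tilde e(J_x)=\beta/k-1$ on $\Omega_x$. For every convex $\varphi\ge0$,*

$$E[\varphi(\hat e(J_x));\Omega_x]\le E[\varphi(\tilde e(J_x));\Omega_x]\le E\varphi(\beta/k-1).$$

*Proof.* Take $\beta=(n+1)U^x_k$. Since $\Omega_x$ is determined by $(X,Y)$, the first inequality follows from (2.2) and Jensen's inequality. ∎

Thus, whenever $P(\Omega_x)=1$, the law of $\tilde e(J_x)$ depends on neither $F$ nor the censoring. Censoring can then only reduce the variance of $\hat e(J_x)$, since the uncensored value (3.1) is diminished by $E\,\mathrm{Var}(\tilde e(J_x)\mid X,Y)$.

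We turn to the two-sided window. On $\{n_1\ge k\}$ put

$$\Delta^W=\sup_{x\ge0}|e^W(x)|.$$

Call a pair of integers $(i,j)$ *admissible* if either $j-i=k$ and $i\ge0$, or $j-i=k-1$ and $i\ge1$. With $V_j=(n+1)U^0_j$ define

$$M_r=\frac1k\max\{|V_j-V_i-k|:\ (i,j)\text{ admissible},\ j\le r\},\qquad k\le r\le n.$$

**Theorem 2.** *On $\{n_1\ge k\}$ we have, almost surely,*

$$\tilde\Delta=M_{n_1}\le M_n,\qquad \hat\Delta\le E[M_{n_1}\mid X,Y].\tag{3.2}$$

*The variable $M_n$ has the law of the maximal error for an uncensored sample of size $n$. Consequently*

$$E[\varphi(\Delta^W);\,n_1\ge k]\le E\varphi(M_n)\tag{3.3}$$

*for every nondecreasing $\varphi\ge0$ if $W=\tilde W$, and for every nondecreasing convex $\varphi\ge0$ if $W=\hat W$. For both weights and $0<\varepsilon\le1$,*

$$P(n_1\ge k,\ \Delta^W>\varepsilon)\le5n\exp(-k\varepsilon^2/4).\tag{3.4}$$

*Proof.* The interval $[x-R,x+R]$ contains at least $k$ uncensored observations, and its interior contains at most $k-1$. Hence $I(x)$ contains some $[T_i,T_{i+k-1}]$ with $i\ge1$, and is contained in some $[T_{i'},T_{i'+k}]$ with $0\le i'\le n_1-k$.

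Conversely, let $(i,j)$ be admissible with $j\le n_1$. If $i\ge1$, then $[T_i,T_j]$ is the window of its midpoint. If $i=0$, it is $I(0)$. By (1.3), $e^W(J)$ increases with $J$. Therefore

$$\Delta^W=\max\{|e^W([T_i,T_j])|:\ (i,j)\text{ admissible},\ j\le n_1\}.\tag{3.5}$$

Now (2.1) and (2.2) give (3.2). Taking $Y_i=\infty$ identifies the law of $M_n$. Inequality (3.3) follows, by Jensen's inequality in the case of $\hat W$.

For $|\theta|\le1/2$ we have $E\exp(\theta(\Gamma_l-l))\le\exp(l\theta^2)$. There are at most $n$ admissible pairs of each kind with $j\le n$. So (2.3) and Jensen's inequality give, for $0<\theta\le 1/2$,

$$E\exp(\theta kM_n)\le n(2+e^\theta+e^{-\theta})e^{k\theta^2}\le5ne^{k\theta^2}.$$

Apply (3.3) and Markov's inequality with $\theta=\varepsilon/2$ to obtain (3.4). ∎

At a single point, the two-sided window has a random left end, so Corollary 1 does not apply to it. Its conclusion nevertheless holds up to a remainder that depends only on $k$.

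**Theorem 3.** *For every $F$, every law of $Y$, every $x\ge0$ and all $2\le k\le n$ there is a version of $\beta$ such that*

$$E\big[(\tilde e(x)-(\beta/k-1))^2;\ n_1\ge k\big]\le c\,k^{-3/2}.\tag{3.6}$$

*In particular, for both weights,*

$$k\,E[e^W(x)^2;\ n_1\ge k]\le1+c\,k^{-1/4}.\tag{3.7}$$

*If $k\to\infty$, $k/n\to0$ and $P(n_1\ge k)\to1$, then $k^{1/2}\tilde e(x)\to N(0,1)$ in law, even if $F$, $x$ and the censoring vary with $n$.*

*Proof.* The last two assertions follow from (3.6), (3.1), Jensen's inequality and the asymptotic normality of $\beta$. To prove (3.6), we condition on $Y$ throughout.

For $t\in[-\infty,\infty]$ let $t^*$ be the point of $[0,T_{n_1}]$ nearest to $t$, and put

$$D(t)=(n+1)\int_0^{t^*}\tilde W\,dF-N(t).$$

Put $d^s_i=(n+1)U^s_i-i$, with $U^s=U^0$ for $s<0$. By (2.1), if $t\ge s$ and $i=N(t)-N(s)$, then

$$d^s_i\le D(t)-D(s)\le d^s_{i+1}+1.$$

For $u\ge1$ define

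$$\omega(s,u)=1+\max\{|d^s_i-d^s_j|:\ j\in\{0,k\},\ 0\le i\le n+1,\ |i-j|\le u+1\}.$$

Then, for $t\ge s$ and $j\in\{0,k\}$,

$$|D(t)-D(s)-d^s_j|\le\omega(s,u)\quad\text{whenever}\quad|N(t)-N(s)-j|\le u.\tag{3.8}$$

By (2.3) and the inequalities of Jensen and Doob,

$$E\,\omega(s,u)^4\le cu^2.\tag{3.9}$$

For $l=0,1,\dots$ let $r_l$ be the least $r$ such that the expected number of uncensored observations in $[x-r,x+r]$ equals $k+l\sqrt k$. Put $r_l=\infty$ if there is no such $r$. Let $s_l=x-r_l$, and let $N_l$ be the number of uncensored observations in $[x-r_l,x+r_l]$. For $l\ge1$ consider the event

$$E_l=\{k\le N_l\le k+2l\sqrt k,\ \ N_0\ge k-l\sqrt k\}.$$

Each $N_l$ is a sum of independent indicators. Its mean is at most $k+l\sqrt k$, with equality if $r_l<\infty$. If $r_l=\infty$, then $N_l=n_1$. Hence Bernstein's inequality gives

$$P(\{n_1\ge k\}\setminus E_l)\le3\exp\Big(-\frac{l^2k}{2k+8l\sqrt k/3}\Big)\le3e^{-l/5}.\tag{3.10}$$

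Suppose that $E_l$ occurs, and put $u=3l\sqrt k$. Let $r$ be either $R$ or $r_0$. Then $r\le r_l$, and $(x-r,x+r]$ contains at least $k-l\sqrt k$ uncensored observations. It follows that

$$N(x-r)-N(s_l)\le u,\qquad |N(x+r)-N(s_l)-k|\le u.$$

Two applications of (3.8) yield

$$|D(x+r)-D(x-r)-d_k^{s_l}|\le2\omega(s_l,u),\qquad r\in\{R,r_0\}.$$

Since $|N_0-k|\le u$, we also have

$$|D(x+r_0)-D(x-r_0)-d^{s_0}_k|\le\omega(s_0,u).$$

Finally, $(x-R,x+R]$ contains $k-1$ or $k$ uncensored observations. Therefore $k\tilde e(x)$ differs from $D(x+R)-D(x-R)$ by at most 1. With $\beta=(n+1)U_k^{s_0}$ we conclude that

$$|k\tilde e(x)-(\beta-k)|\le1+4\omega(s_l,u)+\omega(s_0,u)\quad\text{on }E_l.$$

Split $\{n_1\ge k\}$ according to the first $l$ for which $E_l$ occurs. By (3.9), (3.10) and the Cauchy–Schwarz inequality,

$$E[(k\tilde e(x)-(\beta-k))^2;\ n_1\ge k]\le c\sum_{l\ge1}e^{-(l-1)/10}\,l\sqrt k\le c\sqrt k .$$

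Division by $k^2$ gives (3.6). ∎

**Remark 2.** No bound like (3.7) holds for the estimator (1.1). Let $F$ be uniform on $[0,2]$. Let the $Y_i$ be i.i.d., equal to $\infty$ with probability $\gamma\in(0,1)$ and to 1 otherwise. Take $x=1$, $k\to\infty$ and $k/n\to0$.

The number $L$ of neighbors to the right of $x$ is $\mathrm{Bin}(k,\gamma/(1+\gamma))$ and is independent of $R$. The variable $(1+\gamma)R/2$ is a $k$th uniform order statistic. Both statements hold on $\{n_1\ge k\}$, whose probability tends to 1. The K-M jumps equal $1/n$ to the left of $x$ and $1/(n\gamma_n)$ to its right, where $\gamma_n=\gamma+O_P(n^{-1/2})$. Thus

$$\frac{f_n(1)}{f(1)}=\frac{k-L+L/\gamma_n}{nR}.$$

By the delta method, $k^{1/2}(f_n(1)/f(1)-1)$ is asymptotically normal with variance $(1+\gamma)^2/(4\gamma)$. This is unbounded as $\gamma\to0$.

## 4. ASYMPTOTIC BEHAVIOR ON THE WHOLE RANGE

From now on $k=k(n)$. When the $Y_i$ are i.i.d. with distribution function $G$, put $p=P(\delta_1=1)$ and $\tau=\sup\{t:G(t)<1\}\le\infty$. The theorem of Devroye and Wagner (1977) carries over with its original conditions on $f$ and $k$, for every $G$ with $p>0$.

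**Corollary 2.** *Let the $Y_i$ be i.i.d. with $p>0$, and let $f$ be uniformly continuous on $[0,\infty)$. If $k/\log n\to\infty$ and $k/n\to0$, then for both weights*

$$\sup_{0\le x<\tau}|f^W(x)-f(x)|\to0\quad\text{a.s.}$$

*The same holds with $k(n_1)$ neighbors in place of $k(n)$.*

*Proof.* We have $n_1/n\to p$ a.s. By (3.4) and the Borel–Cantelli lemma, $\Delta^W\to0$ a.s. For $k(n_1)$, first sum (3.4) over the values $k(r)$ with $np/2\le r\le n$.

Let $I'(x)$ be the smallest interval containing $x$ and $I(x)$. It lies in $[0,\tau]$ and contains at most $k+1$ uncensored observations. Since $f$ is bounded, it suffices to show that the oscillation of $f$ on $I'(x)$ tends to 0 uniformly in $x<\tau$.

Fix $\varepsilon>0$. Choose $\eta>0$ such that $f$ varies by at most $\varepsilon$ on intervals of length $\eta$. Choose $t_0$ such that $f\le2\varepsilon$ beyond $t_0$. Suppose that the oscillation on $I'(x)$ exceeds $2\varepsilon$. Then $I'(x)$ is longer than $\eta$ and contains a point where $f>2\varepsilon$. So it contains an interval $[t,t+\eta]$, with $t\le t_0$, on which $f\ge\varepsilon$. Hence

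$$P(\delta_1=1,\ Z_1\in[t,t+\eta/2])\ge\frac{\varepsilon\eta}2\Big(1-G\big(\min(t_0+\eta/2,\ \tau-\eta/2)\big)\Big)>0.$$

The lower bound does not depend on $x$ or $n$. Since $k/n\to0$, the Glivenko–Cantelli theorem shows that almost surely this cannot happen for large $n$. ∎

For uncensored data, the maximal deviation of nearest neighbor estimators can be found by Gaussian approximation; see Csörgő and Révész (1982). We now show that censoring enters the limit only through $n_1$.

**Theorem 4.** *Let $F$ and the law of $Y$ vary with $n$. Suppose that there are constants $\nu=\nu_n\le n$ such that*

$$n_1/\nu\to1\ \text{in probability},\qquad \nu/k\to\infty,\qquad k/\log^3\nu\to\infty.$$

*Put $\lambda_1=\log(n_1/k)$. Then, for both weights and all real $z$,*

$$P\Big(\sqrt{2k\lambda_1}\,\Delta^W-2\lambda_1-\tfrac12\log(\lambda_1/\pi)\le z\Big)\to\exp(-2e^{-z}).\tag{4.1}$$

For i.i.d. censoring, the first condition holds with $\nu=np$ whenever $np\to\infty$.

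We first record what is needed from the uncensored theory. Put

$$\lambda=\log(\nu/k),\qquad a=\sqrt{2\lambda},\qquad b=a+\frac{\log(\lambda/\pi)}{2a}.$$

For the exponential random walk $(\Gamma_j)_{j\ge0}$ and fixed $0\le\alpha<\gamma$, let

$$Q(\alpha,\gamma)=k^{-1/2}\max\{|\Gamma_j-\Gamma_i-k|:\ (i,j)\text{ admissible},\ \alpha\nu\le i,\ j\le\gamma\nu\}.$$

**Lemma 1.** *If $\nu/k\to\infty$ and $k/\log^3\nu\to\infty$, then*

(i) $P\big(a(Q(0,\gamma)-b)\le z\big)\to\exp(-2\gamma e^{-z})$;

(ii) $\limsup_n E\big(a(Q(\alpha,\gamma)-b)-z\big)_+\le c(\gamma-\alpha)e^{-z}$.

*Proof.* By Komlós, Major and Tusnády (1976), the walk can be coupled with a Wiener process $w$ so that

$$E\max_{j\le m}|\Gamma_j-j-w(j)|=O(\log m).$$

The largest oscillation of $w$ over unit subintervals of $[0,m]$ also has mean $O(\log m)$. Therefore $Q(\alpha,\gamma)$ is within $O(k^{-1/2}\log\nu)=o(1/a)$, in $L^1$, of

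$$\max_{\alpha\nu\le t\le\gamma\nu-k}k^{-1/2}|w(t+k)-w(t)|.$$

This has the law of $\max_{[0,T]}|S|$, where $T=(\gamma-\alpha)\nu/k-1$ and $S$ is the centered stationary Gaussian process with covariance $(1-|t|)_+$.

Let $\phi$ be the standard normal density. We use two known facts about $S$.

- For $u\ge1$, $P(\max_{[0,1]}|S|>u)\le cu\phi(u)$ (Pickands (1969)).
- If $T,u\to\infty$ and $Tu\phi(u)\to\theta\in(0,\infty)$, then $P(\max_{[0,T]}|S|\le u)\to e^{-2\theta}$ (Bickel and Rosenblatt (1973), Appendix).

For $u=b+z/a$ we have $(\nu/k)u\phi(u)\to e^{-z}$, which proves (i). For (ii), use $u\sim a$ and

$$a\int_u^\infty P\big(\max_{[0,T]}|S|>v\big)\,dv\le c\,a(T+1)\phi(u).\qquad∎$$

*Proof of Theorem 4.* It suffices to prove that

$$P\big(a(\sqrt k\,\Delta^W-b)\le z\big)\to\exp(-2e^{-z}).$$

Indeed, $ab=2\lambda+\frac12\log(\lambda/\pi)$. Replacing $\lambda$ by $\lambda_1=\lambda+o_P(1)$ changes $ab$ by $o_P(1)$ and $a$ by $o_P(1/a)$, while $\sqrt k\,\Delta^W$ will be $O_P(a)$.

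Fix $0<\varepsilon<1/2$ and work on $\Omega=\{|n_1-\nu|\le\varepsilon\nu/2\}$. This event is determined by $(X,Y)$, and $P(\Omega)\to1$. In (3.5) write $\Delta^W=\max(\Delta^W_1,\Delta^W_2)$, where $\Delta_1^W$ is the maximum over the pairs with $j\le(1-\varepsilon)\nu$ and $\Delta^W_2$ is the maximum over the other pairs. Construct the $\Gamma_j$ as in (2.3) with $s=0$, and continue the walk beyond $n+1$ with independent steps.

Consider $\tilde\Delta_1$. We have $V_j=\rho\Gamma_j$, where $\rho=(n+1)/\Gamma_{n+1}=1+O_P(n^{-1/2})$. Hence

$$|\sqrt k\,\tilde\Delta_1-Q(0,1-\varepsilon)|\le|\rho-1|\big(Q(0,1-\varepsilon)+\sqrt k\big)=o_P(1/a).$$

Here we used $Q(0,1-\varepsilon)=O_P(a)$, $a^2/\sqrt n\to0$ and $a^2k/n\le2\lambda e^{-\lambda}\to0$.

Next consider $\hat\Delta_1$. Put $t_1=T_{\lfloor(1-\varepsilon)\nu\rfloor}$. On $\Omega$, at least $\varepsilon\nu/2$ uncensored observations lie beyond $t_1$. So every $m\in\mathcal M(t_1)$ exceeds $\varepsilon\nu/2$. Given $(X,Y)$, the ratio $\tilde W/\hat W$ is a running product of independent factors with mean 1 and second moments $(m+1)^2/(m(m+2))$. The product of these moments over $m\ge m_0$ is $1+1/m_0$. Doob's inequality therefore gives

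$$\sup_{t\le t_1}|\tilde W(t)/\hat W(t)-1|=O_P(\nu^{-1/2}).$$

By (1.3), and since $\tilde\Delta_1=o_P(1)$,

$$\sqrt k\,|\hat\Delta_1-\tilde\Delta_1|=O_P\big((k/\nu)^{1/2}\big)=o_P(1/a).$$

Lemma 1(i) now shows that, for both weights,

$$P\big(a(\sqrt k\,\Delta^W_1-b)\le z\big)\to\exp(-2(1-\varepsilon)e^{-z}).\tag{4.2}$$

Near the end of the data the two weights need not be close, and there we use convexity instead. For large $n$, the pairs in $\Delta_2^W$ satisfy $i\ge(1-2\varepsilon)\nu$ and $j\le(1+\varepsilon)\nu$. Let $\mathcal F$ be generated by $(X,Y,B)$ if $W=\tilde W$, and by $(X,Y)$ if $W=\hat W$. By (2.1)–(2.3),

$$\sqrt k\,\Delta^W_2\le E[Q(1-2\varepsilon,1+\varepsilon)\mid\mathcal F]\quad\text{on }\Omega.$$

Since $[v>z]\le(v-z+1)_+$, Jensen's inequality and Lemma 1(ii) give

$$\limsup_nP\big(\Omega,\ a(\sqrt k\,\Delta^W_2-b)>z\big)\le c\,\varepsilon\,e^{1-z}.$$

Combine this with (4.2) and let $\varepsilon\to0$. ∎

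When the local average is close enough to $f$, we obtain an asymptotic confidence band for $f$ itself on the closed interval of follow-up. The band requires no variance estimate.

**Corollary 3.** *Let $F$ and $G$ be fixed, and let the $Y_i$ be i.i.d. with $0<\tau<\infty$. Suppose that $1-G(\tau-t)\ge\kappa t^\alpha$ for $0<t\le\tau$, where $\kappa>0$ and $\alpha\ge0$. Let $f$ be positive and Lipschitz on $[0,\tau]$. If*

$$k/\log^3n\to\infty,\qquad (k\log n)^{1/2}(k/n)^{1/(1+\alpha)}\to0,$$

*then (4.1) holds for both weights with $\Delta^W$ replaced by $\sup_{0\le x\le\tau}|f(x)/f^W(x)-1|$.*

*Proof.* Theorem 4 applies with $\nu=np$. For some $\kappa'>0$, every subinterval of $[0,\tau]$ of length $h$ contains on average at least $\kappa'nh^{1+\alpha}$ uncensored observations. Divide $[0,\tau]$ into equal cells of length $h\asymp(k/n)^{1/(1+\alpha)}$, chosen so that this average is at least $3k$.

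By Chernoff's bound, with probability tending to 1 every cell contains more than $k+1$ uncensored observations. Then each $I'(x)$, $x\le\tau$, has length at most $2h$. Thus $f^W_{\rm av}(x)/f(x)=1+O(h)$ uniformly on $[0,\tau]$. The supremum defining $\Delta^W$ is attained in $[0,T_{n_1}]$, so the two suprema differ by $O_P(h)$. This is $o_P((k\log n)^{-1/2})$ by assumption. ∎

For uniform censoring we may take $\alpha=1$, and the second condition becomes $k^2\log n=o(n)$.
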